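# Lower Bounds for Boosting with Diverse Base Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ of $n$ base classifiers err independently, each with constant advantage $\gamma$. Dasgupta and Long proved that, given $m$ examples, Boost-by-Majority then has error $e^{-\Omega(k)}+O(k^{3/2}\log(nk/\delta)/m)$ with probability $1-\delta$. They were unable to prove this for AdaBoost. We show that it is false for AdaBoost, whatever the stopping time, and we find the rate that replaces it. Let $\log m=o(k)$ and $n\ge 2k$, let $k$ and $\log n$ be $m^{o(1)}$, and let $\delta=(1/2-\gamma)^{ak}$. If base classifiers may be negated, the worst-case error of suitably stopped AdaBoost is at most $m^{-1+o(1)}$ for $a<1$, and is $m^{-2\gamma/(1+2\gamma)+o(1)}$ for $a>1$. A single training example causes the drop. We also show that the factor $k^{3/2}$ is necessary for their version of Boost-by-Majority, when ties are broken at random and $n\ge(2k)^7$. It can be replaced by $k$ if every round uses the whole sample.

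## 1 Introduction

A boosting algorithm [6, 7] builds a voting classifier one voter at a time, steering each new voter toward the examples on which the earlier ones did badly. There are two common ways to steer. AdaBoost attaches a weight to every training example. Boosting by filtering discards examples at random, keeping the hard ones with higher probability.

Dasgupta and Long [4] studied boosting from a *diverse* pool. Among the $n$ base classifiers are $k$ unknown ones whose errors are mutually independent, and each of these is correct with probability at least $1/2+\gamma$. The others are arbitrary. For constant $\gamma$, they proved that a filtering version of Boost-by-Majority, given $m$ examples, has error

$$e^{-\Omega(k)}+O\left(\frac{k^{3/2}\log\frac{nk}{\delta}}{m}\right) \tag{1}$$

with probability $1-\delta$. They reported that they had first tried to prove (1) for algorithms like AdaBoost, and they traced the difficulty to the variance of weighted estimates. They also asked whether filtering the whole sample in every round, in place of a fresh portion of it, gives a better bound.

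In this paper, we show that AdaBoost does not satisfy (1). Put

$$q=\frac12-\gamma,\qquad \beta=\frac{2\gamma}{1+2\gamma}.$$

For $2\log_2m\le k\le m^{1/6}$, we construct a diverse pool of $k+O(1)$ classifiers on which, with probability at least roughly $q^k$, *every* iterate of AdaBoost has error at least roughly $m^{-\beta}$. At the same confidence, and with $k$ about $\ln^2m$, bound (1) is $\mathrm{polylog}(m)/m$. If the good classifiers are 55% accurate, the comparison is between $m^{-1/11}$ and nearly $m^{-1}$. AdaBoost is given the best base classifier in every round, and ties may be broken in any way.

We also prove that neither $\beta$ nor $q$ can be improved. Suppose that $\log m=o(k)$, that $k$ and $\log n$ are $m^{o(1)}$, and that AdaBoost may negate base classifiers. For each fixed $a$, it reaches error $m^{-\beta+o(1)}$ except with probability $q^{ak}$. If $a<1$, it reaches $m^{-1+o(1)}$. Its worst-case rate therefore jumps as $a$ passes 1.

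We then turn to the algorithm for which (1) was proved. The factor $k^{3/2}$ might look like slack in the analysis, but we show that it is attained, for $n\ge(2k)^7$ and random tie-breaking. No other fixed division of the sample among the rounds avoids it. Using the whole sample in every round replaces $k^{3/2}$ by $k$, which answers the question in [4]. That last bound holds for weighting as well as for filtering, so weighting as such is not what hurts AdaBoost. It is hurt by letting the weight of one hopeless example grow exponentially.

The closest earlier lower bound for AdaBoost is due to Høgsgaard, Larsen and Ritzert [10], and was recently matched by Høgsgaard [9]. It shows that AdaBoost, with an adversarial weak learner, is a logarithmic factor worse than the optimal rate of [12]. Those results assume that a weak classifier exists for every weighting of the sample. Corollary 2 below shows that if just one example is exempt from this assumption, the loss becomes a power of $m$.

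The sensitivity of AdaBoost to noise is well known from experiments [5]. Long and Servedio [14] proved that random label noise of constant rate defeats a broad family of convex potential boosters. Upper bounds that are fractional powers of the noise level appear in agnostic boosting [2]. In our construction there is one bad example, and it is drawn from a distribution that meets the assumptions of [4] exactly.

We borrow several tools. The relative entropy identity in Section 4 comes from the dual view of AdaBoost [3, 11]. Our upper bounds for AdaBoost use a convergence result of Mukherjee, Rudin and Schapire [15], who also used pairs of examples with opposite margins in their lower bounds. The threshold $a=1$ comes from Liggett's form of the Erdős–Ko–Rado theorem [13]. Large pools of random classifiers were used for lower bounds in [8, 10].

Our lower bounds concern particular algorithms. They cannot hold for all learners, since [4] also analyzes a margin-based rule, not known to be efficient, whose second term has no factor depending on $k$.

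## 2 Preliminaries

### 2.1 The model and the algorithms

Let $H$ be a set of $n\ge2$ functions from a countable domain $\mathcal X$ to $\{-1,1\}$, and let $\mathbb P$ be a distribution on $\mathcal X\times\{-1,1\}$. The pair $(H,\mathbb P)$ is *$(k,\gamma)$-diverse* if $H$ contains *good* classifiers $g_1,\dots,g_k$ for which the signs $z_j=yg_j(x)$ are mutually independent, each with mean at least $2\gamma$. The sample $(x_1,y_1),\dots,(x_m,y_m)$ is drawn independently from $\mathbb P$, and $z_{ij}=y_ig_j(x_i)$.

For real-valued $F$, the *margin* on $(x,y)$ is $yF(x)$. We write $\mathrm{err}(F)=\mathbb P(\mathrm{sign}(F(x))\ne y)$, where $\mathrm{sign}(0)=1$. Throughout, $\gamma\in(0,1/2)$ is fixed. Implied constants may depend on it and on any other parameter described as fixed.

**AdaBoost.** Let $L(F)=\frac1m\sum_ie^{-y_iF(x_i)}$, and let $D_F$ be the distribution on the sample with $D_F(i)\propto e^{-y_iF(x_i)}$. Start from $F_0=0$. Round $t+1$ chooses $h\in H$ to maximize the absolute value of the correlation $c=\sum_iD_{F_t}(i)y_ih(x_i)$, and sets

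$$F_{t+1}=F_t+\frac12\ln\left(\frac{1+c}{1-c}\right)h .$$

If $|c|=1$, the algorithm stops and outputs $ch$. This is the version in [15]. It is the same as minimizing the weighted error over $H\cup-H$. We use two standard facts: $L(F_{t+1})=\sqrt{1-c^2}\,L(F_t)$, and $h$ has correlation zero under $D_{F_{t+1}}$.

**Boost-by-Majority.** The parameters are $T$ and $\alpha\in(0,1/2)$. Put $p=1/2+\alpha$ and, for $0\le r\le t<T$,

$$\omega_t(r)=\Pr\big(\mathrm{Bin}(T-t-1,p)=\lfloor T/2\rfloor-r\big),\qquad \psi_t(r)=\frac{\omega_t(r)}{\omega_{t,\max}},$$

where $\omega_{t,\max}=\max_{0\le r\le t}\omega_t(r)$. (Our results also hold if this maximum is taken over all integers.)

The sample is divided in advance into $T$ bins. In round $t=0,\dots,T-1$, each example in bin $t$ is independently accepted with probability $\psi_t(r)$, where $r$ counts the classifiers among $h_0,\dots,h_{t-1}$ that are correct on it. Then $h_t\in H$ is chosen to be correct on as many accepted examples as possible. The output is the majority vote of $h_0,\dots,h_{T-1}$. Bound (1) is for $T=k$, $\alpha=\gamma/8$ and particular bin sizes.

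### 2.2 Correctness vectors

To construct a pair $(H,\mathbb P)$, it is enough to give the law of a vector $Z\in\{-1,1\}^n$ saying which classifiers are correct. Take $\mathcal X=\{-1,1\}^n$, let $H$ consist of the coordinate functions, draw $y$ uniformly and independently of $Z$, and put $x=yZ$. The margin of a linear combination of $H$ is then a function of $Z$. Given any $Z$ with margin zero, the prediction is wrong with probability $1/2$.

### 2.3 Main results

**Theorem 1.** *Fix $\eta>0$. For all sufficiently large $m$ and all $k$ with $2\log_2m\le k\le m^{1/6}$, there is a $(k,\gamma)$-diverse pair with $n=k+O(1)$ for which the following holds with probability at least $q^{(1+\eta)k}$. However ties are broken, the iterates of AdaBoost satisfy*

$$\mathrm{err}(F_T)\ge m^{-\beta-\eta}\qquad\text{for all }T\ge0 .$$

**Theorem 2.** *Fix $\eta\in(0,1)$ and $a>0$. Let $\beta_a=1$ if $a<1$, and $\beta_a=\beta$ otherwise. There is a constant $C$ such that, if $m\ge C$, $k\ge C\ln m$ and $T=\lceil\ln^8m\rceil$, then for every $(k,\gamma)$-diverse pair, with probability at least $1-q^{ak}$, AdaBoost satisfies*

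$$\mathrm{err}(F_T)\le m^{-\beta_a+\eta}+C\,\frac{k+T\ln(nm)}{m}.$$

Since $\eta$ is arbitrary, the two theorems give the following.

**Corollary 1.** *Let $m\to\infty$ with $\ln m=o(k)$, $n\ge2k$, and $k,\ln n=m^{o(1)}$. Consider the smallest error that AdaBoost, under any stopping rule, can guarantee with probability $1-q^{ak}$ on all $(k,\gamma)$-diverse pairs with at most $n$ classifiers. It is at most $m^{-1+o(1)}$ for fixed $a\in(0,1)$, and equals $m^{-\beta+o(1)}$ for fixed $a>1$.*

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. There is a constant $c>0$ such that, for all sufficiently large $T$, all $k$ and $m$, and all $n\ge(k+T)^7$, some $(k,\gamma)$-diverse pair with $n$ classifiers has the following property. For any bin sizes, Boost-by-Majority with ties broken uniformly at random has error at least*

$$c\,\min\left\{1,\ \frac{T^{3/2}\ln n}{m}\right\}$$

*with probability $1-O(1/T)$.*

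For $T=k$, this matches the second term of (1) whenever that term is at most 1 and $\delta\ge1/\mathrm{poly}(n)$.

## 3 Some Lemmas

We begin with three known results.

**Lemma 1 (see [1]).** *Suppose a class of classifiers induces at most $\Pi$ labelings on any $2m$ points. With probability $1-\delta$, the error of every member is at most twice its training error plus $O(\ln(2\Pi/\delta)/m)$.*

For unweighted votes of $T$ members of $H$ we may take $\Pi=n^T$. For weighted votes, Sauer's lemma gives $\ln\Pi=O(T\ln(nm))$.

**Lemma 2 (from [15]).** *Let $F^*$ be a linear combination of $H$ whose coefficients have $\ell_1$ norm $B$. If $T\ge2B^7$, then the training error of $F_T$ is at most $eL(F^*)$.*

*Proof.* Let $R_t=\ln(L(F_t)/L(F^*))$. This is nonincreasing, and $R_0\le B$. Lemmas 3 and 4 of [15] say that, while $R_t>0$, the correlation in round $t+1$ has absolute value at least $(R_t/B)^3$. So while $R_t\ge1$, it falls by at least $1/(2B^6)$ per round. Hence $R_T\le1$. The training error is at most $L(F_T)$. □

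**Lemma 3 (Liggett [13]).** *Let $Z_1,\dots,Z_r$ be independent, identically distributed signs with $\Pr(Z_1=-1)\le1/2$, and let $u_1,\dots,u_r\ge0$. Then $\Pr(\sum_lu_lZ_l<0)\le\Pr(Z_1=-1)$.*

The next two lemmas concern a sample of size $m\ge2$ from a $(k,\gamma)$-diverse pair. A *$\kappa$-vote* is the average of a set of at least $\kappa k$ good classifiers.

**Lemma 4.** *Fix $a>0$ and $\kappa,\theta\in(0,1)$. There are constants $J$ and $C$ such that, if $k\ge C\ln m$, then with probability at least $1-q^{ak}/3$, every $\kappa$-vote has margin below $2\gamma-\theta$ on fewer than $J$ training examples.*

*Proof.* By the Hoeffding bound, a given vote has such a margin on a given example with probability at most $e^{-\kappa\theta^2k/2}$. Take $C=4/(\kappa\theta^2)$. The failure probability is at most

$$2^km^Je^{-J\kappa\theta^2k/2}\le\big(2e^{-J\kappa\theta^2/4}\big)^k,$$

which is at most $q^{ak}/3$ for a large enough constant $J$. □

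**Lemma 5.** *Fix $a\in(0,1)$. There is a $\kappa\in(0,1/2)$ with the following property. For each $\theta\in(0,1)$ there is a $C$ such that, if $k\ge C\ln m$, then with probability at least $1-q^{ak}/3$, some convex combination of $\kappa$-votes has margin at least $-\theta$ on every training example.*

*Proof.* Choose $\kappa$ so that $(e/(2\kappa))^{2\kappa}q^{1-2\kappa}<q^a$. This is possible because the left side tends to $q$ as $\kappa\to0$.

Suppose no such combination exists. By the minimax theorem, there is a distribution $D$ on the sample under which every $\kappa$-vote has mean margin below $-\theta$. Then fewer than $\kappa k$ indices $j$ have $\mathbf E_{i\sim D}\,z_{ij}\ge-\theta$.

Let $r=\lceil2\theta^{-2}\ln(1/\kappa)\rceil$, and draw $i_1,\dots,i_r$ independently from $D$. For each of the remaining indices $j$, the Hoeffding bound gives $\Pr(\sum_lz_{i_lj}\ge0)\le\kappa$. So there is an $r$-tuple for which

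$$\sum_{l=1}^rz_{i_lj}<0\quad\text{for at least }(1-2\kappa)k\text{ indices }j. \tag{2}$$

Now fix a tuple, and let the sample be random. The $k$ sums in (2) are independent. After repeated indices are collected, Lemma 3 shows that each is negative with probability at most $q$. There are $m^r$ tuples, and at most $(e/(2\kappa))^{2\kappa k}$ choices for the set of indices $j$ whose sum is nonnegative. Thus some tuple satisfies (2) with probability at most

$$m^r\big((e/(2\kappa))^{2\kappa}q^{1-2\kappa}\big)^k .$$

This is at most $q^{ak}/3$ when $C$ is large. □

The last lemma says that the filter of Boost-by-Majority is narrow.

**Lemma 6.** *For every $t$, $\sum_{r=0}^t\psi_t(r)\le6\sqrt T$. If $t\le\alpha T$, then $\psi_t(r)\le(1+2\alpha)^{-r}$.*

*Proof.* Let $N=T-t-1$ and $f(j)=\Pr(\mathrm{Bin}(N,p)=j)$. The first claim is trivial if $N=0$. Otherwise, for $0<j<N$,

$$\frac{f(j+1)f(j-1)}{f(j)^2}\le\frac j{j+1}\le e^{-1/N}.$$

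As we move away from a maximizer of $\omega_t$ within $\{0,\dots,t\}$, the successive ratios are therefore at most $1,e^{-1/N},e^{-2/N},\dots$, until $\omega_t$ vanishes. So $\psi_t\le e^{-i(i-1)/(2N)}$ at distance $i$ from the maximizer. The sum is at most $3+\sqrt{2\pi N}\le6\sqrt T$.

If $t\le\alpha T$, $r<t$ and $j=\lfloor T/2\rfloor-r$, then

$$\frac{\omega_t(r+1)}{\omega_t(r)}=\frac{j}{N-j+1}\cdot\frac{1-p}{p}\le\frac{T/2}{T/2-t}\cdot\frac{1-2\alpha}{1+2\alpha}\le\frac1{1+2\alpha}.$$

This gives the second claim. □

## 4 Proof of Theorem 1

We add a few decoys that are slightly more accurate than the good classifiers. Any combination of decoys errs on one of two small regions. We will show that AdaBoost uses only decoys until its loss is nearly minimal. One outlier keeps that minimum large, and every near-minimizer also errs on one of the small regions.

**The construction.** Choose a prime $s$ and an integer $\ell<s$ so that $\sigma=2\ell/s-1$ satisfies

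$$\sigma>2\gamma,\qquad\frac{\sigma}{1+\sigma}<\beta+\eta,\qquad\frac{1-\sigma}2\ge q^{1+\eta}.$$

Any $\sigma$ slightly above $2\gamma$ will do, so $s$ is a constant. Note that $\sigma\le1-2/s$. Put

$$\xi=\frac1{\ln m},\qquad\rho=\sigma-\xi,\qquad\Lambda=m^{1/(1+\sigma)},\qquad\zeta=m^{-1/5}.$$

The correctness signs $z=(z_1,\dots,z_k)$ of the good classifiers are independent with mean $\rho$, which exceeds $2\gamma$ for large $m$. Independently of $z$, an example is assigned a *cell*. Cell $U$ has probability $\Lambda/m$, cell $V$ has probability $\xi^2\Lambda/m$, and cells $A_j$, $j\in\mathbb Z_s$, share the rest equally.

There are $2s$ decoys $d_{j,+},d_{j,-}$, $j\in\mathbb Z_s$. An example with $z=(-1,\dots,-1)$ is an *outlier*, and all decoys are wrong on it. On the other examples:

- $d_{j,+}$ and $d_{j,-}$ are correct on $A_j,\dots,A_{j+\ell-1}$ and wrong on the other $A$-cells;
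- $d_{j,+}$ is correct on $U$ and wrong on $V$;
- $d_{j,-}$ is wrong on $U$ and correct on $V$.

This pair is $(k,\gamma)$-diverse. From now on, outliers are not counted as members of any cell.

**The sample.** Call a sample *regular* if it contains exactly one outlier and satisfies the following.

1. The number $m_C$ of examples in each cell $C$ is within a factor 2 of $m$ times the probability given above.
2. Within each cell, the averages of all $z_j$ and all $z_jz_{j'}$ are within $\zeta$ of their expectations under the product law of $z$.
3. Within $V$, the frequency of each open halfspace of vectors $z$ is within $1/8$ of its probability under the product law.

An example is an outlier with probability $p_0=((1-\rho)/2)^k$, and $q^{(1+\eta)k}\le p_0\le m^{-2}$. So there is exactly one outlier with probability at least $mp_0/2$. Given this, the other examples are within total variation distance $1/m$ of $m-1$ unconditioned draws.

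For such draws, condition 1 holds with probability $1-o(1)$ by the Chernoff bound. Since $\sigma<1$, it implies that each cell has at least $\sqrt m$ examples. Conditions 2 and 3 then hold with probability $1-o(1)$, by the Hoeffding bound and by uniform convergence for a class of VC-dimension at most $k+1\le m^{1/6}+1$.

Thus the sample is regular with probability at least $mp_0/4\ge q^{(1+\eta)k}$. Fix a regular sample. The rest of the proof is deterministic.

**Combinations of decoys.** Given $F$, let example $i$ have weight $e^{-y_iF(x_i)}$. Write $w_C$ for the total weight of cell $C$, $w_A=\sum_jw_{A_j}$, $w_o$ for the weight of the outlier, and $W=W(F)=mL(F)$.

Call $F$ *plain* if it is a linear combination of decoys. Its margin is then constant on each cell, and its margins on $U$ and $V$ are opposite. One of these two margins is nonpositive, so

$$\mathrm{err}(F)\ge\frac{\xi^2\Lambda}{4m}. \tag{3}$$

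If the coefficients of a plain $F$ sum to $b$, then the outlier has margin $-b$, and the margins of the $s$ cells $A_j$ average to $\sigma b$. Every plain $F$ therefore satisfies

$$w_Uw_V=m_Um_V=\Theta(\xi^2\Lambda^2),\qquad w_o^{\sigma}\prod_jw_{A_j}^{1/s}=\prod_jm_{A_j}^{1/s}=\Theta(m). \tag{4}$$

The second identity gives $W^{1+\sigma}=\Omega(m)$, that is, $W=\Omega(\Lambda)$.

The right side of (3) equals $m^{-\sigma/(1+\sigma)}/(4\ln^2m)$, which exceeds $m^{-\beta-\eta}$ for large $m$. So it suffices to prove (3) for every iterate. If AdaBoost never chooses a good classifier, we are done. Otherwise let round $\tau+1$ be the first in which it does. Then $F_0,\dots,F_\tau$ are plain.

**Lemma 7.** *The weights given by $F_\tau$ satisfy $W=\Theta(\Lambda)$ and*

$$\frac{w_{A_j}}W=\frac{1+O(\xi)}{s(1+\sigma)},\qquad\frac{w_o}W=\frac{\sigma+O(\xi)}{1+\sigma},\qquad\frac{w_U}W=\Theta(\xi),\qquad\frac{w_V}W=\Theta(\xi).$$

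*Proof.* Let $c(h)=\sum_ie^{-y_iF_\tau(x_i)}y_ih(x_i)$. Then $c(d_{j,\pm})=v_j\pm\Delta$, where

$$v_j=2(w_{A_j}+\dots+w_{A_{j+\ell-1}})-w_A-w_o,\qquad\Delta=w_U-w_V.$$

Put $M=\max_j|v_j|$. The largest $|c(d)|$ among decoys is $M+|\Delta|$. The average of the $v_j$ is $\bar v=\sigma w_A-w_o$.

First, $\tau\ne0$. With unit weights, $M\ge\bar v=\sigma m-O(\Lambda)$, whereas every good $g$ has $|c(g)|\le(\sigma-\xi+\zeta)m+1$. The latter is smaller for large $m$.

So some decoy was used in round $\tau$, and its correlation is now zero. Hence $|v_j|=|\Delta|$ for some $j$, and

$$|\bar v|\le(1-1/s)M+|\Delta|/s .$$

By (4) and $W=\Omega(\Lambda)$,

$$w_U+w_V\le|\Delta|+2\sqrt{w_Uw_V}=|\Delta|+O(\xi W). \tag{5}$$

Let $g$ be the good classifier chosen in round $\tau+1$. Weights are constant on cells, so by condition 2, $c(g)$ is within $\zeta W$ of

$$\rho(w_A+w_U+w_V)-w_o=\bar v-\xi w_A+\rho(w_U+w_V).$$

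Since $g$ does at least as well as every decoy,

$$M+|\Delta|\le|c(g)|\le(1-1/s)M+(1/s+\rho)|\Delta|+O(\xi W).$$

As $1/s+\rho\le1-1/s$, it follows that $M+|\Delta|=O(\xi W)$.

This has three consequences. By (5), $w_U+w_V=O(\xi W)$. Next, $|\sigma w_A-w_o|=|\bar v|=O(\xi W)$. Finally, $v_j-v_{j+1}=2(w_{A_j}-w_{A_{j+\ell}})$ and $\ell$ generates $\mathbb Z_s$, so all the $w_{A_j}$ are within $O(\xi W)$ of one another. Together these give the claims about $w_{A_j}$ and $w_o$.

The second identity in (4) now gives $W=\Theta(\Lambda)$. The first then gives $w_Uw_V=\Theta(\xi^2W^2)$. Both factors are $O(\xi W)$, so both are $\Theta(\xi W)$. □

**Later iterates.** We do not follow AdaBoost past round $\tau$. We use only that its loss never increases, together with a distribution under which every base classifier has correlation zero.

**Lemma 8.** *Let $K=1+\sigma+\xi/\rho$. There is a distribution $\pi$ on the sample such that $\sum_i\pi_iy_ih(x_i)=0$ for every $h\in H$. It gives mass $\sigma/K$ to the outlier, $1/(sK)$ to each $A_j$, and $\xi/(2\rho K)$ to each of $U$ and $V$. An example $i$ in cell $C$ has $\pi_i=(1+O(\xi))\pi(C)/m_C$.*

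*Proof.* The stated masses sum to 1 and give every decoy correlation zero. If $z$ has conditional mean exactly $\rho\mathbf 1$ in each cell, then every good classifier has correlation $(\rho(1+\xi/\rho)-\sigma)/K=0$. It remains to arrange this.

Fix a cell $C$. Let $z^{(i)}$ be the vector $z$ of example $i$, and let $\bar z$ and $\Sigma$ be the empirical mean and covariance of these vectors in $C$. By condition 2, each entry of $\Sigma-(1-\rho^2)I$ is at most $3\zeta$ in absolute value. Since $k\zeta\le m^{-1/30}$, the least eigenvalue of $\Sigma$ is $\Omega(1)$. So $u=\Sigma^{-1}(\rho\mathbf 1-\bar z)$ has $\|u\|_2=O(\sqrt k\,\zeta)$. Put

$$\pi_i=\frac{\pi(C)}{m_C}\Big(1+\langle u,z^{(i)}-\bar z\rangle\Big).$$

The inner product is $O(k\zeta)=O(\xi)$, so these numbers are positive. They sum to $\pi(C)$, and the conditional mean of $z$ is $\bar z+\Sigma u=\rho\mathbf 1$. □

By Lemma 8, every linear combination $F$ of $H$ has $\sum_i\pi_iy_iF(x_i)=0$. Therefore

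$$\mathrm{KL}(\pi\,\|\,D_F)=\sum_i\pi_i\ln\pi_i+\ln W(F). \tag{6}$$

Also, with $\varphi(x)=x-1-\ln x\ge0$,

$$\mathrm{KL}(\pi\,\|\,D_F)=\sum_i\pi_i\,\varphi\big(D_F(i)/\pi_i\big). \tag{7}$$

Take $F=F_\tau$ and compare Lemmas 7 and 8. On the outlier and the $A$-cells, the ratio in (7) is $1+O(\xi)$. On $U$ and $V$, which have $\pi$-mass $O(\xi)$, it is $\Theta(1)$. Hence $\mathrm{KL}(\pi\|D_{F_\tau})=O(\xi)$.

Now let $F=F_T$ with $T>\tau$. Since $W(F)\le W(F_\tau)$, identity (6) gives $\mathrm{KL}(\pi\|D_F)=O(\xi)$. Since relative entropy is nonnegative, (6) also gives $W(F)\ge e^{-O(\xi)}W(F_\tau)=\Omega(\Lambda)$. None of these constants depends on $T$.

Each example in $V$ has $\pi_i=\Theta(\xi/m_V)$. By (7), the average of $\varphi(D_F(i)/\pi_i)$ over $V$ is $O(1)$. So at least half of the examples in $V$ have $\varphi(D_F(i)/\pi_i)=O(1)$, and hence $D_F(i)=\Omega(\pi_i)$. For these examples,

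$$e^{-y_iF(x_i)}=W(F)D_F(i)=\Omega\left(\frac{\Lambda\xi}{m_V}\right)=\Omega(1/\xi).$$

For large $m$ this exceeds 1, so their margins are negative.

On $V$, the margin of $F$ is an affine function of $z$. By condition 3, this function is negative with probability at least $3/8$ under the product law. Excluding outliers leaves at least $3/8-p_0\ge1/4$. Thus $F$ satisfies (3), completing the proof. □

## 5 Proof of Theorem 2

We first show that, with probability at least $1-2q^{ak}/3$, there is an $F^*$ of norm $B=O(\ln m)$ with $L(F^*)=O(m^{-\beta_a+\eta/2})$.

Suppose $a\ge1$. Choose $\theta\in(0,\gamma)$ so that $\frac{2\gamma-\theta}{1+2\gamma-\theta}\ge\beta-\eta/2$. Let $F^*=\frac Bk\sum_jg_j$, with $B=\frac{\ln m}{1+2\gamma-\theta}$. On the event of Lemma 4, with $\kappa=1/2$,

$$L(F^*)\le e^{-B(2\gamma-\theta)}+\frac{Je^B}m\le(1+J)\,m^{-\beta+\eta/2}.$$

Suppose $a<1$. Take $\kappa$ from Lemma 5 and $\theta=\eta\gamma/2$, and assume the events of Lemmas 4 and 5. Let $f$ be the convex combination given by Lemma 5. Let $\nu_i$ be the total coefficient in $f$ of the votes whose margin on example $i$ is below $2\gamma-\theta$.

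By Lemma 4, $\sum_i\nu_i\le J$. Also $y_if(x_i)\ge3\gamma/2-2\nu_i$. So at most $4J/\gamma$ examples have $y_if(x_i)<\gamma$, and even these have $y_if(x_i)\ge-\theta$. With $B=(\ln m)/\gamma$ and $F^*=Bf$,

$$L(F^*)\le e^{-B\gamma}+\frac{4Je^{B\theta}}{\gamma m}\le(1+4J/\gamma)\,m^{-1+\eta/2}.$$

In both cases $T\ge2B^7$ for large $m$. By Lemma 2, the training error of $F_T$ is $O(m^{-\beta_a+\eta/2})$. Lemma 1, with $\delta=q^{ak}/3$, completes the proof. □

The same arguments apply in the classical setting of weak learning. There, the bad event can be made likely by inserting the outlier.

**Corollary 2.** *Fix $\eta>0$. For all large $m$, there are a pair $(H,\mathbb P)$ with $n=O(\log m)$ and a fixed example such that, with probability $1-o(1)$ over $m-1$ random examples:*

- *some convex combination of $H$ has margin at least $2\gamma$ on all of them, and*
- *once the fixed example is added, every iterate of AdaBoost has error at least $m^{-\beta-\eta}$.*

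*Conversely, for any pair, the following holds with probability $1-\delta$. If the first property holds, then whichever example is added, $T=\lceil\ln^8m\rceil$ rounds give error $O\big(m^{-\beta}+(T\ln(nm)+\ln(1/\delta))/m\big)$.*

*Proof.* Use the construction of Section 4 with $k=\lceil C\ln m\rceil$, for a large constant $C$, and let the fixed example be an outlier. Since $\rho-2\gamma=\Omega(1)$, the Hoeffding bound gives the first property for the average of the good classifiers. The enlarged sample is regular with probability $1-o(1)$, which gives the second.

For the converse, multiply the convex combination by $B=(\ln m)/(1+2\gamma)$. Its loss on the enlarged sample is at most $e^{-2\gamma B}+e^B/m=2m^{-\beta}$. Apply Lemma 2, and then Lemma 1 to the $m-1$ random examples. □

## 6 Proof of Theorem 3

By Lemma 6, the filter mostly accepts examples whose number of correct votes lies in a window of width $O(\sqrt T)$. We spread the vote counts of a rare set of examples over a range of width $\Omega(T)$. A typical round then sees only an $O(1/\sqrt T)$ fraction of the rare examples in its bin. That is too few to rule out classifiers that are usually wrong on them.

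**The construction.** Let $S=k+T$ and $\epsilon=\min\{1,c_1T^{3/2}(\ln n)/m\}$, where $c_1>0$ is a small constant. The pool contains:

- $k$ good classifiers, each correct with probability $1/2+\gamma$, independently of everything else;
- $S^3$ *perfect* classifiers, which are always correct;
- $n-k-S^3$ decoys.

An example is *rare* with probability $\epsilon$. If it is not rare, all decoys are correct on it. If it is rare, a number $\vartheta$ is drawn for it uniformly from $[1/8,1/4]$, and each decoy is independently correct with probability $\vartheta$.

In every round, the maximizers are exactly the classifiers that are correct on all accepted examples. Those examples cannot distinguish among them, and the algorithm chooses one uniformly.

**The rounds.** A decoy is *fresh* if it has not been chosen before. At most $S$ classifiers are neither perfect nor fresh decoys. So, whatever the past, a round chooses one of them with probability at most $S/S^3\le T^{-2}$.

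Let $t_0=\lfloor\alpha T/8\rfloor$. Call round $t$ *ordinary* if $t\ge t_0$ and its bin has at most $m/t_0$ examples. At most $2t_0$ rounds are not ordinary. Call a history *typical* if every ordinary round in it chose a fresh decoy, and every other round chose a fresh decoy or a perfect classifier.

**Lemma 9.** *Given a typical history before an ordinary round $t$, that round chooses a fresh decoy with probability $1-O(T^{-2})$.*

*Proof.* Suppose that $u\le2t_0$ of the earlier rounds chose perfect classifiers, and $d=t-u$ chose distinct decoys. Bin $t$ is independent of the history. So a rare example in it has $r=u+\mathrm{Bin}(d,\vartheta)$ correct votes.

We claim that such an example is accepted with probability $O(1/\sqrt T)$. Put $\lambda=1/(1+2\alpha)$. If $t\le\alpha T$, then Lemma 6 bounds the probability by

$$\mathbf E\,\lambda^r\le\left(1-\frac{1-\lambda}8\right)^{t_0}=e^{-\Omega(T)}.$$

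If $t>\alpha T$, then $d\ge\alpha T/2$. For each $j\in\{0,\dots,d\}$,

$$\Pr(r=u+j)\le8\int_0^1\binom djx^j(1-x)^{d-j}\,dx=\frac8{d+1}.$$

Lemma 6 now bounds the probability by $48\sqrt T/(d+1)$. This proves the claim.

The number of accepted rare examples is therefore binomial, with mean

$$\mu\le\frac m{t_0}\cdot\epsilon\cdot O(1/\sqrt T)=O(c_1\ln n).$$

Put $x=(\ln n)/10$, and choose $c_1$ so that $\mu\le e^{-11}x$. By the Chernoff bound, the number is at least $x$ with probability at most $(e\mu/x)^x\le1/n$.

Now condition on which examples are rare, on their values of $\vartheta$, and on which are accepted. Suppose that fewer than $x$ rare examples are accepted. Acceptance is decided by the earlier classifiers and the algorithm's coins. So the fresh decoys remain independent, and each is correct on all accepted examples with probability at least $8^{-x}\ge n^{-1/4}$.

There are at least $n/2$ fresh decoys. Except with probability $e^{-n^{3/4}/16}$, at least $n^{3/4}/4$ of them are maximizers. There are at most $2S^3$ other classifiers. One of these is then chosen with probability at most $8S^3n^{-3/4}\le8S^{-9/4}$. □

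By a union bound over the rounds, the complete history is typical with probability $1-O(1/T)$. In that case at most $2t_0\le T/8$ voters are perfect, and the rest are decoys. On a new rare example, the expected number of correct votes is at most $T/8+T/4$. By Markov's inequality, fewer than $T/2$ votes are correct with probability at least $1/4$. The error is thus at least $\epsilon/4$, completing the proof. □

## 7 A bound without bins

Consider two versions of Boost-by-Majority that use all $m$ examples in every round. The first accepts each example with probability $\psi_t(r)$, as before. This is the version asked about in [4]. The second gives each example weight $\psi_t(r)$ and chooses $h_t$ to maximize the weight of the correctly classified examples. We analyze both by applying Freund's potential [6] to the sample, together with the averaging argument of [4].

**Theorem 4.** *Let $T=k$, $\alpha=\gamma/8$ and $\delta\in(0,1/2)$. For every $(k,\gamma)$-diverse pair and any tie-breaking, with probability $1-\delta$, either version has error*

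$$O\left(e^{-\gamma^2k/32}+\frac{k\ln n+\sqrt k\,\ln(1/\delta)}m\right).$$

*Proof.* Let $\Phi_t(r)=\Pr(r+\mathrm{Bin}(T-t,p)\le T/2)$. Conditioning on the first trial gives

$$\Phi_{t+1}(r+\chi)-\Phi_t(r)=(p-\chi)\,\omega_t(r)\qquad\text{for }\chi\in\{0,1\}.$$

In round $t$, let $\mu_t$ be the sum of the values $\psi_t(r)$ over the sample. Let $Q_t(h)$ be the same sum over the examples on which $h$ is correct. Summing the last identity over examples and rounds, and using $\Phi_0(0)\le e^{-2\alpha^2k}$, we find that the number of training errors is at most

$$me^{-\gamma^2k/32}+\sum_{t=0}^{k-1}\omega_{t,\max}\big(p\mu_t-Q_t(h_t)\big). \tag{8}$$

Let $m'$ be the number of examples on which fewer than $(1+\gamma)k/2$ good classifiers are correct. By the Hoeffding and Chernoff bounds, with probability $1-\delta/3$,

$$m'\le2me^{-\gamma^2k/2}+O(\ln(1/\delta)).$$

Averaging over the good classifiers shows that, in each round, one of them has $Q_t(g)\ge\frac{1+\gamma}2\mu_t-m'$.

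The weighting version maximizes $Q_t$. The filtering version maximizes a count which, given the sample and the past, is a sum of independent indicators with mean $Q_t(h)\le\mu_t$. By Bernstein's inequality and $k\le n$, with probability $1-\delta/3$, every such count in every round is within $\gamma\mu_t/8+O(\ln(n/\delta))$ of its mean. For either version, then,

$$Q_t(h_t)\ge\left(\frac12+\frac\gamma4\right)\mu_t-m'-O(\ln(n/\delta)),$$

so $p\mu_t-Q_t(h_t)\le m'+O(\ln(n/\delta))$.

The usual bound on binomial probabilities gives $\omega_{t,\max}=O(1/\sqrt{k-t})$, and these terms sum to $O(\sqrt k)$. By (8), the training error is $O(e^{-\gamma^2k/32}+\sqrt k\ln(n/\delta)/m)$. Lemma 1, with $\Pi=n^k$ and failure probability $\delta/3$, completes the proof. □

## 8 Conclusion

We have shown that the bound of Dasgupta and Long cannot be extended to AdaBoost, and that for large pools its second term cannot be improved for the algorithm they analyzed. AdaBoost is held back by one example that it will not give up on. Boost-by-Majority with bins is held back because each round sees too few of the examples that it is losing. Boost-by-Majority on the whole sample avoids both of these lower bounds.

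We have not proved a lower bound matching Theorem 4. It would be interesting to know whether its two versions have different worst-case rates.

Corollary 1 leaves open the case $a=1$, and the shape of the transition when $k$ is only a constant multiple of $\log m$.

Finally, Theorem 2 uses the freedom to negate base classifiers, which lets AdaBoost undo a step that was too long. Without that freedom, the worst-case exponent may be smaller than $2\gamma/(1+2\gamma)$.
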